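# Worst-Case Reaching Time in Averaged Unit-Vector Extremum Seeking: The Scalar Gain Is Within √(π/2) of Every Constant Gain of Equal Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds how much a matrix gain can accelerate the average model of unit-vector extremum seeking on a quadratic map. Gains are constant and bounded in spectral norm, and performance is the worst reaching time from a ball centered at the optimizer. For every positive definite Hessian, in every dimension, every gain needs at least $\sqrt{2/\pi}\approx0.798$ times as long as the scalar gain, even if it is designed with exact knowledge of the Hessian. The factor becomes one for symmetric gains and for the times certified by two existing linear matrix inequality designs. The best achievable time is proportional, within universal constants, to the square root of the number of scales in the Hessian spectrum. A construction shows that constancy is essential: one scheduled gain switch can outperform all constant gains by an arbitrarily large factor.

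## I. Introduction

Extremum seeking optimizes an unknown map by estimating its gradient from periodic probing. In the unit-vector version, the estimate is normalized and then multiplied by a gain matrix. This limits the update rate and allows the average model to reach the optimizer in finite time.

Silva, Coutinho, Oliveira and Krstić [1] embed the Hessian in a polytope and compute a full gain from linear matrix inequalities (LMIs), minimizing a bound on the reaching time. They highlight the additional freedom offered by non-diagonal gains. Their conditions build on the sliding mode design in [2]. Geromel, Hsu and Nunes [3] minimize a related bound under a constraint on the control magnitude. A Newton-based variant [4] places an inverse Hessian estimate inside the normalization. These works give upper bounds on the reaching time, which leave open how much a better gain could achieve.

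The closest lower bound is due to Gupta, Balakrishnan and Ramdas [5]. They show that the worst path length of gradient flow on quadratics of dimension $n$ and condition number $\kappa$ is of order $\min\{\sqrt n,\sqrt{\log\kappa}\}$. This length is the reaching time of the gain $-I$, so their result concerns one gain and the worst Hessian. A qualitative relative is the theorem that $L^1$ maximal regularity on a Hilbert space forces a bounded generator [6]. Explicit optimal controllers for symmetric linear systems are known under different performance criteria [7].

This paper gives a lower bound for every positive definite Hessian and every constant gain, including nonsymmetric ones. Under a common norm bound, no such gain shortens the worst reaching time from a parameter ball by as much as 21% relative to the scalar gain, which uses no information about the Hessian. For the same criterion, the certificates of [1] and [3] cannot establish any improvement. The proof selects initial directions adapted to the competing gain and transfers the optimality conditions of the slowest scalar-gain trajectory to them.

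Section II defines the model and the criterion. Section III contains the lower bounds and the switching construction. Section IV revisits the example of [1], and Section V closes with an open question.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\otimes$ is the Kronecker product. $H>0$ means that $H$ is symmetric positive definite. Integrals without limits are over $[0,\infty)$.

## II. Problem Formulation

### A. Average System

Consider a quadratic map on $\mathbb R^n$ with Hessian $H>0$. Let $\theta$ be the average estimation error, so that the average gradient is $H\theta$. In the original time scale, the design model of [1] is

$$\dot\theta=K\frac{H\theta}{\|H\theta\|},\qquad \theta(0)=x. \tag{1}$$

Trajectories are stopped when they reach the origin.

All results below concern (1), in which the gradient estimate is averaged before it is normalized. These two operations do not commute in general, and no claim is made about the loop that normalizes the raw demodulated signal.

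The largest speed in (1) is $\|K\|$, and multiplying $K$ by a positive number only rescales time. Gains are therefore compared under the constraint $\|K\|\le1$.

### B. Time-Scale Change

Let $G(s)=He^{KHs}$. For $x\ne0$, the substitution $dt=\|G(s)x\|\,ds$ turns the solution of (1) into $e^{KHs}x$. The reaching time is thus

$$T(K,H,x)=\int\|G(s)x\|\,ds. \tag{2}$$

Define

$$\mathcal T(K,H)=\sup_{\|x\|\le1}T(K,H,x),\qquad \mathcal T_*(H)=\mathcal T(-I,H).$$

Straight motion at unit speed takes time $\|x\|$, so $\mathcal T$ is the worst ratio of the reaching time to the minimum possible time. It is finite exactly when $KH$ is Hurwitz, which may therefore be assumed when proving lower bounds.

The initial sets in [1] are described in gradient coordinates. For a ball $\|Hx\|\le1$ the answer is immediate. By (2), the gain $-I$ needs at most $1/\lambda_{\min}(H)$, and no unit-speed law does better from the farthest point of that set.

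The problem considered here is to determine how far $\mathcal T(K,H)$ can fall below $\mathcal T_*(H)$ when $\|K\|\le1$.

## III. Main Results

Three lemmas prepare the comparison with the scalar gain. The comparison is then applied to LMI designs. The last two subsections treat the dependence on the spectrum and the effect of a gain switch.

### A. Test Directions and Weights

Fix $H>0$ and $K$ with $\|K\|\le1$ and $KH$ Hurwitz. For an eigenvalue $h$ of $H$, let $E_h^+$ and $E_h^-$ be the spans of the eigenvectors with eigenvalues at least $h$ and at most $h$, respectively. Put

$$\mathcal V_h=\{v\in E_h^+:\ K^\top v\in E_h^-\}.$$

The first lemma uses the dimension count familiar from Weyl's inequalities.

**Lemma 1.** *If $h$ has multiplicity $k$, then $\dim\mathcal V_h\ge k$. Every $v\in\mathcal V_h$ satisfies*

$$\|H^{-1}v\|\le\frac{\|v\|}{h},\qquad\|K^\top v\|\le\|v\|,\qquad\|K^\top HK^\top v\|\le h\|v\|. \tag{3}$$

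*Proof.* The condition $K^\top v\in E_h^-$ imposes at most $n-\dim E_h^-$ linear constraints, and $\dim E_h^++\dim E_h^-=n+k$. The inequalities follow from the definitions and $\|K\|\le1$. ∎

The vectors in (3) recover a projection of the trajectory and its first two derivatives from the gradient. Indeed, $\phi(s)=v^\top e^{KHs}x$ satisfies

$$\phi=(H^{-1}v)^\top Gx,\qquad \phi'=(K^\top v)^\top Gx,\qquad \phi''=(K^\top HK^\top v)^\top Gx. \tag{4}$$

Next, take a unit vector that maximizes $T(-I,H,\cdot)$. Call an eigenvalue *active* if this vector has a nonzero projection on its eigenspace. Let $h_1,\dots,h_p$ be the distinct active eigenvalues, and let $\xi_i>0$ be the norms of the projections. Then

$$\sum_i\xi_i^2=1,\qquad \mathcal T_*=\int\Big(\sum_i\xi_i^2h_i^2e^{-2h_is}\Big)^{1/2}ds.$$

Set

$$c_i=\mathcal T_*\xi_i,\qquad m(s)=\Big(\sum_ic_i^2h_i^2e^{-2h_is}\Big)^{-1/2},\qquad w_i(s)=h_ie^{-h_is}m(s).$$

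The integral defining $\mathcal T_*$ can be differentiated in $\xi_i$, with dominating function $h_ie^{-h_is}$. Its gradient at the maximizer is parallel to $\xi$, and by homogeneity it equals $\mathcal T_*\xi$. This gives the first of the identities

$$\int h_i^2e^{-2h_is}m(s)\,ds=1,\qquad \sum_ic_i^2w_i(s)^2=1, \tag{5}$$

and the second holds by definition. Finally, let

$$z_i(s)=\int h_ie^{-h_it}w_i(s+t)\,dt.$$

This function is positive, smooth and bounded, with $z_i(0)=1$ and $z_i'=h_i(z_i-w_i)$.

**Lemma 2.** *Each $z_i$ is log-concave and satisfies $z_i'\le h_i$ on $[0,\infty)$.*

*Proof.* A positive sum of exponentials is log-convex, so $m$ and $w_i$ are log-concave. Marginals of log-concave functions are log-concave [8], which gives the first claim.

For the second, rescale $H$ and $s$ so that $h_i=1$. This leaves $\mathcal T_*$ and all $c_j$ unchanged. Write $z=z_i$, $w=w_i$ and $u_j=c_jw_j$, so that $\sum_ju_j^2=1$.

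*Step 1: $m(s)\ge5s/2$.* By (5), $c_j=\int h_je^{-h_jt}u_j(t)\,dt$. For $s>0$, the Cauchy–Schwarz inequality with weight $1+2t^2/s^2$ gives

$$c_j^2\le\frac12\Big(h_j+\frac1{h_js^2}\Big)\int\frac{u_j(t)^2}{1+2t^2/s^2}\,dt.$$

The function $(y^3+y)e^{-2y}$ has derivative $(1-y)(2y^2-y+1)e^{-2y}$, so its maximum is $2e^{-2}$. Multiplying the last display by $h_j^2e^{-2h_js}$ and summing yields

$$m(s)^{-2}\le\frac{e^{-2}}{s^3}\int\frac{dt}{1+2t^2/s^2}=\frac{\pi}{2\sqrt2\,e^2s^2}<\frac4{25s^2}.$$

*Step 2: $z'\le1$ on $[0,1]$.* By (5) and Step 1,

$$e^{-s}z'(s)=1-\int_0^se^{-2t}m(t)\,dt-e^{-2s}m(s)\le1-\tfrac58\big(1+(2s-1)e^{-2s}\big).$$

It suffices to show that $q(s)=\frac58(1+(2s-1)e^{-2s})-1+e^{-s}$ is nonnegative on $[0,1]$. Its derivative is $e^{-s}[\frac52(1-s)e^{-s}-1]$, so $q$ first increases and then decreases there. The claim follows from $q(0)=0$ and $q(1)>0.07$.

*Step 3: properties of a violation.* Suppose $\sup z'>1$. Since $w$ has a finite limit at infinity, $z'=z-w\to0$. Hence $z'$ attains its maximum at some $\tau>1$. The condition $z''(\tau)=0$ gives $w'(\tau)=z'(\tau)>1$.

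Put $\gamma=w'/w$. Direct differentiation gives

$$\gamma=\sum_ju_j^2(h_j-1),\qquad \gamma'=2\gamma^2-2\sum_ju_j^2(h_j-1)^2\le0.$$

As $\gamma(\tau)>0$, some active eigenvalue exceeds one. Let $h=1+\delta$ be the smallest such eigenvalue. Then $(h_j-1)^2\ge\delta(h_j-1)$ for all $j$, and therefore

$$w''/w=\gamma'+\gamma^2\le\gamma(3\gamma-2\delta).$$

If $3\gamma(\tau)<2\delta$, then after $\tau$ the function $w'$ strictly decreases while it is positive, and it remains nonpositive afterwards. This contradicts

$$w'(\tau)=z'(\tau)=\int e^{-t}w'(\tau+t)\,dt.$$

Thus $\delta\le3\gamma(\tau)/2$.

Let $\nu=\tau^{-1}\ln z(\tau)$. At $\tau$ we have $z'=\gamma w$ and $z=(1+\gamma)w$, so log-concavity gives

$$0<\frac{\gamma(\tau)}{1+\gamma(\tau)}=\frac{z'(\tau)}{z(\tau)}\le\nu\le z'(0)=1-w(0)<1.$$

Write $\nu=1/(1+r)$ with $r>0$. Then $\gamma(\tau)\le1/r$ and $1<z'(\tau)\le\nu e^{\nu\tau}$. Consequently,

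$$0<\delta\le\frac3{2r},\qquad e^{-\nu\tau}<\frac1{1+r}. \tag{6}$$

*Step 4: contradiction with stationarity at $h$.* The function

$$F(s)=e^sz(s)=\int e^{-2t}m(s+t)\,dt$$

is increasing and log-concave, with $F(0)=1$. Hence $F(s)\ge e^{\ell\min(s,\tau)}$, where $\ell=1+\nu$.

Substitute $m=2F-F'$ into (5) for the active eigenvalue $h$ and integrate by parts. The result is

$$1+\frac1h=2h\int e^{-2hs}F(s)\,ds\ \ge\ 1+\frac{\ell}{2h-\ell}\big(1-e^{-(2h-\ell)\tau}\big).$$

Since $2/\ell-1=r/(r+2)$, this rearranges to

$$\frac1h-\frac r{r+2}\le e^{-(2\delta+1-\nu)\tau}.$$

Multiply by $h(r+2)$, and use $h\le e^\delta$ and $\tau>1$, to obtain

$$(2-r\delta)e^\delta\le(r+2)e^{-(1-\nu)\tau}. \tag{7}$$

The left side is log-concave in $\delta\in[0,3/(2r)]$. It is therefore at least $L=\min\{2,\frac12e^{3/(2r)}\}$.

If $r\le1$, then $L=2$. Also $e^{(1-\nu)\tau}>1+r/(1+r)\ge1+r/2$, so the right side of (7) is less than $2$.

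If $r>1$, then (6) and $1-\nu=r\nu$ bound the right side by

$$(r+2)(1+r)^{-r}<3\cdot2^{-r}.$$

This is less than $2$. It is also less than $\frac12e^{3/(2r)}$, because $r\ln2+3/(2r)\ge\sqrt{6\ln2}>\ln6$.

Both cases contradict (7). ∎

The weights $w_i$ depend only on $H$. Lemma 2 allows them to be used against any gain.

**Lemma 3.** *For each $i$ there is a matrix function $U_i(s)$ such that, for all $v\in\mathcal V_{h_i}$ and $x\in\mathbb R^n$,*

$$v^\top x=\int(U_i(s)v)^\top G(s)x\,ds,\qquad \|U_i(s)v\|\le w_i(s)\|v\|\ \text{ a.e.} \tag{8}$$

*Proof.* Drop the index and set $\alpha=\min\{1,z\}$ and $\beta=(z-\alpha)/h$. By log-concavity, $\{z\ge1\}$ is an interval containing zero, and $z$ decreases outside it. Thus $\alpha$ and $\beta$ are bounded, continuous and piecewise smooth, with $\alpha(0)=1$ and $\beta(0)=0$. Moreover,

$$-\alpha'\ge0,\qquad\beta\ge0,\qquad\alpha-\beta'\ge0.$$

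For the last inequality, note that $\alpha-\beta'$ equals $z$ where $z<1$, and equals $1-z'/h\ge0$ almost everywhere else.

The function $\phi$ in (4) and its derivatives decay exponentially. Integrating $(\alpha\phi-\beta\phi')'$ gives

$$\phi(0)=\int\big(-\alpha'\phi-(\alpha-\beta')\phi'+\beta\phi''\big)\,ds.$$

By (4), the identity in (8) holds with

$$U=-\alpha'H^{-1}-(\alpha-\beta')K^\top+\beta K^\top HK^\top.$$

The three sign conditions and (3) then give

$$\|Uv\|\le\Big(-\frac{\alpha'}h+\alpha-\beta'+h\beta\Big)\|v\|=\Big(z-\frac{z'}h\Big)\|v\|=w\|v\|.\qquad∎$$

### B. Lower Bound for Every Constant Gain

**Theorem 1.** *Let $H>0$ and let $K\in\mathbb R^{n\times n}$ satisfy $\|K\|\le1$. Then*

$$\mathcal T(K,H)\ge\sqrt{2/\pi}\;\mathcal T_*(H). \tag{9}$$

*In addition:*

*(a) For $n$ copies of the system under one common normalization, $\mathcal T(I_n\otimes K,I_n\otimes H)\ge\mathcal T_*(H)$.*

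*(b) If every eigenvalue of $H$ has multiplicity at least $k$, then $\mathcal T(K,H)\ge(1+2/k)^{-1/2}\,\mathcal T_*(H)$.*

*(c) If $K$ is symmetric, then $\mathcal T(K,H)\ge\mathcal T_*(H)$.*

*Proof.* Assume that $KH$ is Hurwitz, and let $k\ge1$ be a lower bound on the multiplicities. By Lemma 1, choose $V_i\in\mathbb R^{n\times k}$ with orthonormal columns in $\mathcal V_{h_i}$. Define

$$X=\frac1{\sqrt k}\begin{bmatrix}\xi_1V_1&\cdots&\xi_pV_p\end{bmatrix},\qquad Y(s)=\frac1{\sqrt k}\begin{bmatrix}c_1U_1(s)V_1&\cdots&c_pU_p(s)V_p\end{bmatrix}.$$

Then $\|X\|_F=1$, while (5) and (8) give

$$\|Y\|_F\le1,\qquad\|Y\|^2\le\frac1k,\qquad\int\operatorname{tr}(Y^\top GX)\,ds=\sum_ic_i\xi_i=\mathcal T_*. \tag{10}$$

In particular,

$$\int\|G(s)X\|_F\,ds\ge\mathcal T_*. \tag{11}$$

For $k=1$, the matrix $X$ has at most $n$ columns. Stacking them and padding with zeros gives a unit initial condition for the replicated system. Its reaching time is the left side of (11), which proves (a).

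To obtain (9), use the Gaussian argument behind the little Grothendieck inequality [9]. For a standard Gaussian vector $\zeta$ we have $\mathbb E\|X\zeta\|\le1$, and hence

$$\mathcal T(K,H)\ge\int\mathbb E\|G(s)X\zeta\|\,ds. \tag{12}$$

Fix $s$ and take a singular value decomposition $GX=\sum_j\sigma_ja_jb_j^\top$. The variables $\zeta_j=b_j^\top\zeta$ are independent standard Gaussians. By Cauchy–Schwarz,

$$\|GX\zeta\|=\Big(\sum_j\sigma_j^2\zeta_j^2\Big)^{1/2}\ge\frac{\sum_j\sigma_j^2|\zeta_j|}{\|GX\|_F}.$$

Its expectation is at least $\sqrt{2/\pi}\,\|GX\|_F$. Together with (11) and (12), this proves (9).

For (b), put $\omega_j=|a_j^\top Yb_j|$. Then $\sum_j\omega_j^2\le1$, $\omega_j^2\le1/k$ and $\operatorname{tr}(Y^\top GX)\le\sum_j\sigma_j\omega_j$. We claim that

$$\mathbb E\|GX\zeta\|\ge(1+2/k)^{-1/2}\sum_j\sigma_j\omega_j.$$

This is trivial if all $\omega_j$ vanish. Otherwise let $S=\sum_j\omega_j^2\zeta_j^2$. Cauchy–Schwarz gives $\|GX\zeta\|\ge S^{-1/2}\sum_j\sigma_j\omega_j\zeta_j^2$. Jensen's inequality for the probability measure with density $\zeta_j^2$ gives

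$$\mathbb E[\zeta_j^2S^{-1/2}]\ge\big(\mathbb E[\zeta_j^2S]\big)^{-1/2}=\Big(\sum_l\omega_l^2+2\omega_j^2\Big)^{-1/2}\ge(1+2/k)^{-1/2}.$$

The claim follows, and (10) and (12) yield (b).

For (c), work in an orthonormal basis in which $H=\operatorname{diag}(\lambda_j)$. Then $G(s)=H^{1/2}e^{sA}H^{1/2}$, where $A=H^{1/2}KH^{1/2}$ is symmetric. The spectral theorem and Jensen's inequality give

$$G_{jj}(s)\ge\lambda_je^{sA_{jj}}\ge\lambda_je^{-\lambda_js}.$$

If $\Sigma$ is diagonal with independent uniform signs, then $\mathbb E[\Sigma G\Sigma]$ is the diagonal part of $G$. For every unit vector $x$,

$$\mathcal T(K,H)\ge\mathbb E\int\|\Sigma G\Sigma x\|\,ds\ge\int\big\|\mathbb E[\Sigma G\Sigma]x\big\|\,ds\ge T(-I,H,x).\qquad∎$$

Theorem 1 holds for each Hessian separately. Taking suprema shows that (9) and (c) also hold for the worst case over any polytope of positive definite Hessians.

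### C. Consequence for LMI-Based Designs

Consider two reaching-time certificates for (1), with matrices $P,Q>0$ and positive scalars $\mu,\rho,\omega$. The first is

$$PHK+K^\top HP+\tfrac1\mu K^\top H^2K+\tfrac\mu4P^2+Q<0\ \Longrightarrow\ T\le\frac{x^\top HPHx}{\lambda_{\min}(Q)\|Hx\|}. \tag{13}$$

This is the Schur complement form of [1, Theorem 1], with the lower right block of its LMI read as $-\mu I$. To verify it, put $g=H\theta$, $e=g/\|g\|$ and $V=g^\top Pg/\|g\|$. Young's inequality gives

$$\dot V=2e^\top PHKe-(e^\top Pe)(e^\top HKe)\le-e^\top Qe.$$

The second is [3, Theorem 2] without disturbance:

$$PHK+K^\top HP+\mu P^2+Q<0,\quad \omega Q>\rho P+\rho^{-1}I\ \Longrightarrow\ T\le\omega\sqrt{x^\top HPHx}. \tag{14}$$

**Corollary 1.** *Let $H>0$ and $\|K\|\le1$. Suppose that the hypotheses of (13) or (14) hold, and that the resulting bound is at most $\bar T$ on $0<\|x\|\le1$. Then $\bar T\ge\mathcal T_*(H)$.*

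*Proof.* The hypotheses remain true when each matrix $M$ is replaced by $I_n\otimes M$. Let $(x_1,\dots,x_n)$ be a unit initial condition of the replicated system. In case (13), homogeneity and Cauchy–Schwarz give

$$\sum_jx_j^\top HPHx_j\le\bar T\lambda_{\min}(Q)\sum_j\|Hx_j\|\|x_j\|\le\bar T\lambda_{\min}(Q)\Big(\sum_j\|Hx_j\|^2\Big)^{1/2}.$$

In case (14), $\omega^2\sum_jx_j^\top HPHx_j\le\bar T^2$. Either way, $\mathcal T(I_n\otimes K,I_n\otimes H)\le\bar T$, and Theorem 1(a) applies. ∎

### D. Dependence on the Hessian Spectrum

For $r>1$, let $N_r(H)$ be the largest number of eigenvalues of $H$ that can be selected with consecutive ratios at least $r^2$. The upper bound below splits the spectrum into groups, in the spirit of [5]. The new part is the lower bound for all gains.

**Theorem 2.** *For $H>0$, $\|K\|\le1$ and $r>1$,*

$$\mathcal T(K,H)\ge\frac{r-1}{r+1}\sqrt{N_r(H)}. \tag{15}$$

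*Moreover,*

$$\tfrac13\sqrt{N_2(H)}\le\inf_{\|K\|\le1}\mathcal T(K,H)\le\mathcal T_*(H)\le\tfrac54\sqrt{N_2(H)},$$

*and, in dimension $n$,*

$$\sup_{H>0}\ \inf_{\|K\|\le1}\mathcal T(K,H)=\sqrt n.$$

*Proof.* Assume that $KH$ is Hurwitz. For each selected eigenvalue $h$, choose a unit vector $v_h\in\mathcal V_h$ and set $f_h(s)=e^{-hs/r}-e^{-hrs}\ge0$. With $\phi$ as in (4), integration by parts gives

$$h(r-r^{-1})\phi(0)=\int f_h\big(\phi''-h(r+r^{-1})\phi'+h^2\phi\big)\,ds.$$

By (3) and (4), the expression in parentheses is at most $h(2+r+r^{-1})\|Gx\|$ in absolute value. Hence

$$\frac{r-1}{r+1}|v_h^\top x|\le\int f_h\|Gx\|\,ds.$$

The intervals $(h/r,hr)$ are disjoint, so $\sum_hf_h\le1$ and

$$T(K,H,x)\ge\frac{r-1}{r+1}\sum_h|v_h^\top x|.$$

Averaging over signs shows that some sum $\sum_h\pm v_h$ has squared norm at least $N_r(H)$. Taking $x$ to be the unit vector in that direction proves (15).

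For the upper bound, cover the spectrum greedily from below by intervals $[a,4a)$ whose left endpoints are eigenvalues. At most $N_2(H)$ intervals are used. If $x$ lies in the spectral subspace of one interval, Cauchy–Schwarz with weight $e^{8as/5}$ gives

$$T(-I,H,x)^2\le\frac5{8a}\max_{a\le h\le4a}\frac{h^2}{2h-8a/5}\,\|x\|^2=\frac{25}{16}\|x\|^2.$$

Since $T(-I,H,\cdot)$ is a norm, summing over these orthogonal subspaces gives $\mathcal T_*\le\frac54\sqrt{N_2}$. Summing over individual eigenvectors gives $\mathcal T_*\le\sqrt n$. Finally, apply (15) to $H=\operatorname{diag}(r^2,r^4,\dots,r^{2n})$ and let $r\to\infty$. ∎

Placing the exact inverse Hessian inside the normalization, as in the ideal form of [4], gives $\dot\theta=-\theta/\|\theta\|$ and reaching time $\|x\|$. By Theorem 2, the best constant matrix outside the normalization can be slower by any factor below $\sqrt n$.

### E. Effect of One Gain Switch

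**Theorem 3.** *For every $N\ge1$ there are a $2N\times2N$ Hessian $H>0$ and an orthogonal gain $K_2$ with the following properties. Every constant gain with $\|K\|\le1$ has $\mathcal T(K,H)\ge\sqrt N/3$. Using $-I$ until $t=5/4$ and $K_2$ afterwards brings every $\|x\|\le1$ to the origin by $t=5/2$.*

*Proof.* Put $\lambda_j=4^{-j}$ and $\eta_j=(1-\lambda_j^2)^{1/2}$. For large $R$, let

$$H=\bigoplus_{j=1}^N\begin{bmatrix}R&0\\0&\lambda_j\end{bmatrix},\qquad K_2=-\bigoplus_{j=1}^N\begin{bmatrix}\lambda_j&-\eta_j\\ \eta_j&\lambda_j\end{bmatrix}.$$

The bound for constant gains is (15) with $r=2$.

Keep $N$ fixed and let $R\to\infty$. The $j$th block $A$ of $-K_2H$ has trace $R\lambda_j+\lambda_j^2$ and determinant $R\lambda_j$. Its eigenvalues satisfy $a\to1$ and $b\sim R\lambda_j$, and

$$e^{-As}=\frac{(bI-A)e^{-as}+(A-aI)e^{-bs}}{b-a}.$$

It follows that the first column of $\operatorname{diag}(R,\lambda_j)e^{-As}$ has $L^1$ norm $O(R)$. In the second column, the coefficient of $e^{-bs}$ is bounded. The coefficient of $e^{-as}$ is

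$$\frac{1}{b-a}\begin{bmatrix}R\eta_j\lambda_j\\ \lambda_j(b-\lambda_j^2)\end{bmatrix}\longrightarrow\begin{bmatrix}\eta_j\\ \lambda_j\end{bmatrix},$$

and the limit is a unit vector. Let $\theta_f$ and $\theta_s$ collect the first and second coordinates of the blocks. Since the blocks are orthogonal, (2) gives

$$T(K_2,H,\theta)\le O(R)\|\theta_f\|+(1+o(1))\|\theta_s\|.$$

During the first phase, $dt/ds\le Re^{-Rs}+1$, so $t\le1+s$. Unless the origin has already been reached, the switch occurs at $s\ge1/4$. At that moment $\|\theta_f\|\le e^{-R/4}$ and $\|\theta_s\|\le1$. The total time is at most $9/4+o(1)$, uniformly in $x$. ∎

## IV. Numerical Results

The example in [1] has the nominal Hessian and designed gain

$$H_0=\begin{bmatrix}100&30\\30&20\end{bmatrix},\qquad K_0=\begin{bmatrix}-0.2393&0.3589\\0.3589&-1.1965\end{bmatrix}.$$

Its polytope consists of positive multiples of $H_0$, all of which give the same system (1). The eigenvalues of $H_0$ are $10$ and $110$. Up to rounding, $K_0=-13.16H_0^{-1}$, so $\|K_0\|\approx1.316$ and $T(K_0,H_0,x)\approx\|H_0x\|/13.16$.

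Theorem 2's proof gives $\mathcal T_*(H_0)\le\sqrt2$. In eigencoordinates, one scalar-gain trajectory is $(y^{11},y)/\sqrt2$ with $0\le y\le1$. Its inscribed polygon with vertices at $y=0,\,0.8,\,1$ has length above $1.23$, so $\mathcal T_*(H_0)>1.23$.

Rescaling to the speed limit $1.316$ gives the following values, all obtained from formulas rather than simulation.

| Gain | Worst reaching time from the unit ball |
|---|---|
| $K_0$ from [1] | about 8.36 s |
| $-1.316\,I$ | between 0.93 s and 1.08 s |
| Any symmetric gain within the limit | at least 0.93 s |
| Any constant gain within the limit | at least 0.74 s |

On the gradient ball $\|H_0x\|\le1$, the type of set for which $K_0$ was designed, $K_0$ and the scalar gain have the same worst time. On the parameter ball, the scalar gain is more than seven times faster.

## V. Conclusion

In the average unit-vector model with a positive definite Hessian and a fixed speed limit, no constant gain reduces the worst reaching time from a parameter ball below $\sqrt{2/\pi}$ times that of the scalar gain. Symmetric gains give no reduction, and the certificates (13) and (14) cannot establish one. Larger improvements require a different structure, such as a matrix inside the normalization or a gain switch.

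It remains open whether $\sqrt{2/\pi}$ can be replaced by one for all nonsymmetric gains. The proof loses this factor only in passing from the replicated system to a single copy.
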